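# The Cost Function Determines How Fast the Optimal Treatment Value Can Be Estimated

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study estimation of the best mean outcome that an individualized rule can reach within a budget, when an instrumental variable is available. Toth and van der Laan (2018) treat two versions of this problem, one intervening on the instrument and one on the treatment. They let the cost of intervening be a known function $c(V)$ of the covariates. The optimal rule ranks individuals by $b(V)/c(V)$, where $b$ is the effect of the intervention, and their inference assumes that few individuals are nearly tied at the cutoff.

That assumption involves the unknown function $b$. The denominator of the ratio, however, is known before any data are collected. We ask: **for which cost functions is root-$n$ inference possible for all smooth effects at once, with no assumption about ties?**

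Throughout, the covariates have a density bounded above and below on $[0,1]^p$, and the rule may use all of them. The regression functions have Hölder smoothness $s$, the instrument is strong, the budget binds, and $c$ is bounded away from zero and infinity.

**A rate for every cost function.** We attach to $c$ a *contact exponent* $\gamma\in[0,1]$. Roughly, an $s$-smooth function can stay within $t$ of $c$ on a set of volume at most $t^\gamma$. If $s\ge p/2$ or $\gamma<1$, the minimax exponent for estimating either optimal value is

$$\min\Big\{\frac12,\ \frac{s(1+\gamma)}{2s+p}\Big\}$$

(Theorem 1). If $c$ is continuous and $\gamma>p/(2s)$, a one-step estimator is asymptotically linear uniformly over the model (Theorem 2). Every $\gamma\in[0,1]$ occurs.

**Rough costs make inference easier.** Unit, linear and piecewise smooth costs have $\gamma=0$, so they give the slowest rate. In contrast, almost every cost of Hölder smoothness $\alpha<s$, in the sense of prevalence, has $\gamma=\min\{1,p/\alpha\}$. So does almost every path of a Matérn field of smoothness $\alpha<s$ (Theorem 3 and Lemma 2). For such costs and $s>p/2$, the exponent jumps from $s/(2s+p)$ to $1/2$ as soon as the cost is rougher than the effect.

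## 2 Prior Work

Root-$n$ inference for the constrained value was developed by Luedtke and van der Laan (2016a) for unit costs, by Toth and van der Laan (2018) and Qiu et al. (2021) with an instrument, and by Qiu et al. (2022) for random costs. Each restricts the unknown law near the cutoff. Feng et al. (2024) derive such a margin condition by assuming that the cutoff is a regular value.

Without a budget, Luedtke and van der Laan (2016b), Shi et al. (2020) and Whitehouse et al. (2025) allow exact ties, but still need control of near ties at the true law. Hirano and Porter (2012) exclude regular estimators at points of nondifferentiability. Our criterion involves only the known cost, and it comes with a converse for each individual cost.

Given a margin condition, our upper bound follows familiar lines (Audibert and Tsybakov 2007; Luedtke and van der Laan 2016b). The exponent at $\gamma=0$ is the one Lepski et al. (1999) found for the $L_1$ norm. We use their moment-matching method; see also Cai and Low (2011). The new steps in the lower bound handle an arbitrary fixed cost and a cutoff that moves with the unknown law.

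The closest result to Theorem 3 is that of Bass and Burdzy (2001, 2023): Brownian local time is bounded over a Hölder ball of curves of order above $1/2$. This concerns $p=1$ and $\alpha=1/2$, where it is finer than an exponent. Theorem 3 finds the exponent in all dimensions and at all smoothness levels, including differentiable fields. Its proof combines the moment method for locally nondeterministic fields (Pitt 1978) with the quantitative Sard theorem of Yomdin (1983). The idea that prevalent rough functions have a regularizing effect appears in Galeati and Gubinelli (2020).

## 3 Model and Problem

We observe $n$ independent copies of $O=(V,Z,A,Y)\sim P$. The covariates $V$ lie in $I=[0,1]^p$, the instrument $Z$ and treatment $A$ are binary, and $Y\in[0,1]$. Not intervening is free. Intervening costs $c(V)$, where $c$ is known and measurable with $0<\underline c\le c\le\bar c<\infty$. The budget satisfies $0<K<\int_I c$.

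**Notation.** Let $\rho(z|v)=P(Z=z\mid V=v)$. Let $\Pi(z,v)$ and $\mu(z,v)$ be the regressions of $A$ and $Y$ on $(Z,V)$. Put

$$\Delta=\Pi(1,\cdot)-\Pi(0,\cdot),\qquad m=\frac{\mu(1,\cdot)-\mu(0,\cdot)}{\Delta},\qquad \theta=\mu(0,\cdot)-m\,\Pi(0,\cdot),$$

so that $\mu=m\Pi+\theta$.

The ball $C^s(L)$ consists of functions on $I$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, the highest being Hölder of order $s-\lceil s\rceil+1$ with constant $L$. We write $\lambda$ for Lebesgue measure on $I$ and set $\kappa=s/(2s+p)$. Constants $C$ may change between lines and never depend on $n$ or $P$.

**Parameters of interest.** For $a\in\{0,1\}$, let $Q_a=\mu(a,\cdot)$ in the intent-to-treat problem and $Q_a=\theta+am$ in the treatment problem. With $b=Q_1-Q_0$, define

$$\Psi(P)=EQ_0(V)+\max\big\{E[b(V)d(V)]:\ d:I\to[0,1],\ E[c(V)d(V)]\le K\big\}.$$

Under the causal assumptions of Toth and van der Laan, these are their optimal counterfactual means $\Psi_Z$ and $\Psi_A$, with randomized rules allowed. Every result below applies to both.

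**Statistical model.** Let $S(\tau)=E[c\,1\{b>\tau c\}]$. The model $\mathcal M_s(L)$ consists of the laws satisfying the following.

**(M1)** The density of $V$ lies in $[1/L,L]$, $\rho\ge1/L$, and $|\Delta|\ge1/L$.

**(M2)** The functions $\rho(z|\cdot)$, $\Pi(z,\cdot)$, $\mu(z,\cdot)$ and $b$ belong to $C^s(L)$.

**(M3)** The budget binds: $S(1/L)\ge K+1/L$.

We take $L$ large enough that the model is nonempty. The *minimax exponent* $r_s(c)$ is the supremum of those $r$ for which

$$\inf_{\hat\Psi}\ \sup_{P\in\mathcal M_s(L)}E_P|\hat\Psi-\Psi(P)|=O(n^{-r})\quad\text{for every such }L.$$

## 4 Optimal Rule and Contact Exponent

Let $\tau_0=\inf\{\tau\ge0:S(\tau)\le K\}$, which lies in $(1/L,L/\underline c]$, and let $d_0=1\{b>\tau_0c\}$. The convex function

$$H(\tau)=\tau K+E(b-\tau c)_+$$

has right derivative $K-S(\tau)$. Every feasible rule satisfies $E[bd]\le H(\tau)$ for $\tau\ge0$. Equality holds at $\tau_0$ for the rule $d_0$, randomized on $\{b=\tau_0c\}$ to exhaust the budget. Hence

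$$\Psi(P)=EQ_0+\min_{\tau\ge0}H(\tau)=EQ_0+H(\tau_0).\tag{1}$$

**Definition.** For a bounded measurable function $c$, let

$$M_L(t)=\sup_{f\in C^s(L)}\lambda\{|c-f|\le t\}.$$

Call $g\ge0$ *admissible* if $M_L(t)=O(t^g)$ as $t\to0$ for every $L$. The *contact exponent* $\gamma_s(c)$ is the supremum of the admissible $g$.

Zero is always admissible, and taking $f$ constant shows that $\gamma_s(c)\le1$. If $c$ agrees with a $C^s$ function on a set of positive measure, then $\gamma_s(c)=0$.

**Lemma 1** *If $g$ is admissible, then $P(|b-\tau c|\le t)\le Ct^g$ for all $t>0$, $\tau\ge1/(2L)$ and $P\in\mathcal M_s(L)$.*

This holds because $b/\tau\in C^s(2L^2)$, so the probability is at most $L\,M_{2L^2}(2Lt)$. In particular, when $\gamma_s(c)>0$, no law in the model has ties at the cutoff with positive probability.

## 5 Estimation of the Optimal Value

### 5.1 Influence Curve

In the intent-to-treat problem, let

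$$\Gamma_a=\mu(a,V)+\frac{1\{Z=a\}}{\rho(a|V)}\big(Y-\mu(a,V)\big).$$

In the treatment problem, let

$$\Gamma_a=\theta+am+J_a\,(Y-mA-\theta),\qquad J_a=\frac{(2Z-1)\big(a-\Pi(1-Z,V)\big)}{\rho(Z|V)\,\Delta(V)}.$$

Define

$$\phi_0=\Gamma_{d_0(V)}-\tau_0(c\,d_0-K),\qquad D_P=\phi_0-\Psi(P).$$

This is the canonical gradient in Theorem 1 and Lemma 5 of Toth and van der Laan. (In their Lemma 5, we remove the expectation in (1.7) and correct the sign of $\theta$ in (1.10).)

### 5.2 Estimator

Take $n$ even for simplicity and split the sample in half.

1. On the first half, estimate $\rho$, $\Pi(z,\cdot)$ and $\mu(z,\cdot)$ by least-squares polynomials of degree less than $s$ on each cell of a grid. The mesh is of order $(\log n/n)^{1/(2s+p)}$.
2. If an estimate leaves $[-1,2]$, or if $\rho_n$ or $|\Delta_n|$ falls below $1/(2L)$ somewhere, use instead the regression functions of a fixed law in the model. Obtain $m_n,\theta_n,b_n,J_{n,a},\Gamma_{n,a}$ by substitution.
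3. With $P_n'$ the empirical measure of the first half, set
$$\tau_n=\inf\{\tau\ge0:P_n'[c\,1\{b_n>\tau c\}]\le K\},\qquad d_n=1\{b_n>\tau_nc\}.$$
4. Evaluate $\phi_n=\Gamma_{n,d_n(V)}-\tau_n(c\,d_n-K)$ on the second half.
5. Repeat with the halves exchanged. Let $\Psi_n$ and $\sigma_n^2$ be the mean and variance of the $n$ values obtained.

The estimator does not use $\gamma_s(c)$.

### 5.3 Theoretical Results

**Theorem 1** (Minimax exponent.) *Let $c$ and $K$ be as in Sect. 3. If $s\ge p/2$ or $\gamma_s(c)<1$, then*

$$r_s(c)=\min\Big\{\frac12,\ \frac{s\,(1+\gamma_s(c))}{2s+p}\Big\}.$$

**Theorem 2** (Uniform root-$n$ inference.)

*(a) Suppose $c$ is continuous and $\gamma_s(c)>p/(2s)$. For every $L$, uniformly over $P\in\mathcal M_s(L)$,*

$$\Psi_n-\Psi(P)=\frac1n\sum_{i=1}^nD_P(O_i)+o_P(n^{-1/2}).$$

*The coverage of $\Psi_n\pm z\sigma_n/\sqrt n$ converges to its nominal normal level, uniformly over the laws in $\mathcal M_s(L)$ with $\operatorname{Var}D_P\ge1/L$.*

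*(b) Suppose $\gamma_s(c)<\min\{1,p/(2s)\}$. For some $L$, no estimator has error $O_P(n^{-1/2})$ uniformly over $\mathcal M_s(L)$.*

## 6 Contact Exponent of a Typical Cost

Call a random function $X$ on $I$ *$\alpha$-rough* if the following hold for every $\delta\in(0,\alpha)$.

**(R1)** Almost surely $X\in C^{\alpha-\delta}$.

**(R2)** There is a constant $C$ such that, for each $x\in I$ and $r\in(0,1]$, we can write $X=X'+\xi\zeta$, where:

- $\zeta$ is a nonrandom function equal to $1$ on $\{|v-x|_\infty\le r/C\}$ and to $0$ on $\{|v-x|_\infty\ge r\}$;
- $\xi$ is a real random variable whose conditional density given $X'$ is at most $Cr^{-\alpha-\delta}$.

**Theorem 3** (Contact exponent of a rough function.) *Let $X$ be $\alpha$-rough, with $\alpha>0$. Almost surely,*

$$\gamma_s(X)=\min\{1,p/\alpha\}\ \text{ for all }s>\alpha,\qquad \gamma_s(X)=0\ \text{ for all }s<\alpha.$$

A Borel property holds for *almost every* element of a Banach space if there is a compactly supported random element $X$ such that, for each fixed $c_0$, the property holds for $c_0+X$ almost surely (Hunt et al. 1992).

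**Lemma 2** *The Gaussian Matérn field with spectral density proportional to $(1+|\omega|^2)^{-\alpha-p/2}$ and any mean in $C^\alpha$ is $\alpha$-rough. The conclusion of Theorem 3 also holds for almost every element of $C^\alpha$.*

If $s>\max\{\alpha,p/2\}$, then $\min\{1,p/\alpha\}>p/(2s)$. This gives the following dichotomy.

**Corollary 1** *Let $s>p/2$. The following holds for almost every positive $c\in C^\alpha$. It also holds for almost every Matérn path of smoothness $\alpha$, shifted by a constant to be positive.*

- *If $\alpha<s$, then $r_s(c)=1/2$ and Theorem 2(a) applies, for every $K\in(0,\int c)$.*
- *If $\alpha>s$, then $r_s(c)=s/(2s+p)$.*

The exponents between these two values occur as well.

**Lemma 3** *For every $s>0$ and $g\in[0,1]$, some positive continuous cost has $\gamma_s(c)=g$.*

Taking $g$ small and positive gives a cost for which no law in the model has ties, and yet uniform root-$n$ estimation is impossible.

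## 7 Proofs

### 7.1 Upper Bound and Theorem 2(a)

Fix an admissible $g$; necessarily $g\le1$. All statements in this subsection are uniform over $\mathcal M_s(L)$.

**A good event.** With probability at least $1-C/n$, the estimates of $\rho,\Pi,\mu,m,\theta,b$ all have supremum error at most $\varepsilon_n=C(\log n/n)^\kappa$. This is the standard regression rate (Stone 1982). The probability bound follows from Bernstein's inequality for the Gram matrix and the noise terms in each cell, with a union bound over cells. Let

$$\delta_n=\sup_\tau\big|P_n'[c\,1\{b>\tau c\}]-S(\tau)\big|.$$

The sets involved are nested, so symmetrization and Doob's inequality give $E\delta_n^2\le C/n$. We work on the event that the regression bounds hold and $\delta_n<\min\{K,1/L\}$. Its complement has probability $O(1/n)$, and $\phi_n$ is always bounded by a constant.

**Bias.** In the intent-to-treat problem, $E[\Gamma_{n,a}\mid V]-Q_a=(\rho/\rho_n-1)(\mu-\mu_n)$, evaluated at $(a,V)$. In the treatment problem, $E[J_a\mid V]=1$ and $E[J_a\Pi\mid V]=a$, so the difference is

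$$(\theta-\theta_n)\,E[J_{n,a}-J_a\mid V]+(m-m_n)\,E[(J_{n,a}-J_a)\Pi\mid V].$$

Both are $O(\varepsilon_n^2)$. With the first half held fixed, (1) gives

$$P\phi_n-\Psi=H(\tau_n)-H(\tau_0)-E\big[|b-\tau_nc|\,;\ d_n\ne1\{b>\tau_nc\}\big]+O(\varepsilon_n^2).\tag{2}$$

Define $\tilde\tau$ like $\tau_n$, with $b$ in place of $b_n$. Then $\tilde\tau\ge1/L$ by (M3), and $|\tau_n-\tilde\tau|\le\varepsilon_n/\underline c$ by monotonicity. On the event inside the expectation in (2), we have $|b-\tau_nc|\le\varepsilon_n$. For large $n$, Lemma 1 therefore bounds that expectation by $C\varepsilon_n^{1+g}$.

The point $\tilde\tau$ minimizes $\tau K+P_n'(b-\tau c)_+$, which differs from $H$ by a $\delta_n$-Lipschitz function. Thus

$$0\le H(\tilde\tau)-H(\tau_0)\le\delta_n|\tilde\tau-\tau_0|.$$

Also $S(\tilde\tau)\le K+\delta_n$ and $S(\tilde\tau-)\ge K-\delta_n$. By Lemma 1, $|S-K|\le\delta_n+C\varepsilon_n^g$ between $\tilde\tau$ and $\tau_n$, which bounds the slope of $H$ there. Altogether,

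$$|P\phi_n-\Psi|\le C\varepsilon_n^{1+g}+\delta_n\big(|\tilde\tau-\tau_0|+C\varepsilon_n\big).\tag{3}$$

The conditional variance of the second-half average is $O(1/n)$. Hence $E|\Psi_n-\Psi|\le C(n^{-1/2}+\varepsilon_n^{1+g})$, and

$$r_s(c)\ge\min\{1/2,\ \kappa(1+\gamma_s(c))\}.\tag{4}$$

**Asymptotic linearity.** Now let $c$ be continuous and $g>p/(2s)$, so that $\varepsilon_n^{1+g}=o(n^{-1/2})$. By Lemma 1, $S$ is continuous on $[1/(2L),\infty)$. Thus $S(\tau_0)=K$ and $|S(\tilde\tau)-K|\le\delta_n$. Both values of $S$ lie strictly between $0$ and $Ec$, so $\tau_0$ and $\tilde\tau$ lie in the range of $b/c$, which is an interval.

The functions $b/c$ are equicontinuous over the model. If $|\tilde\tau-\tau_0|>\eta$, then $b/c$ takes their midpoint as a value. It therefore stays strictly between them on a ball in $I$ whose radius is bounded below in terms of $\eta$. This forces $\delta_n\ge\eta'$ for some $\eta'>0$ not depending on $P$ or $n$. Hence $\tilde\tau-\tau_0=o_P(1)$, and (3) is $o_P(n^{-1/2})$.

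Next, $d_n\ne d_0$ implies $|b-\tau_0c|\le\varepsilon_n+\bar c\,|\tau_n-\tau_0|$. Lemma 1 then gives $P(\phi_n-\phi_0)^2=o_P(1)$. Chebyshev's inequality, conditional on the first half, shows that the centered average of $\phi_n-\phi_0$ is $o_P(n^{-1/2})$. Averaging over the two halves proves the expansion.

The same bounds give $\sigma_n^2-\operatorname{Var}D_P=o_P(1)$. Since $D_P$ is bounded, the Berry–Esseen theorem gives uniform coverage. ∎

### 7.2 Lower Bound, Theorem 1 and Theorem 2(b)

**Lemma 4** *Let $\gamma_s(c)<g<\min\{1,p/(2s)\}$. There exist $L$, $C$ and infinitely many $n$ for which every estimator has error at least $n^{-\kappa(1+g)}(\log n)^{-C}$ with probability at least $1/3$, under some $P\in\mathcal M_s(L)$.*

We use two classical facts.

- **Markov's inequality.** A polynomial $q$ of degree at most $k$ satisfies $\|q''\|_\infty\le k^4\|q\|_\infty$ on $[-1,1]$.
- **Moment duality** (see Lepski et al. 1999). Let a continuous $\varphi$ on $[-1,1]$ be at uniform distance $\mathcal E$ from the polynomials of degree at most $k$. Then there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $k$ moments and $\int\varphi\,d(\nu_1-\nu_0)=2\mathcal E$.

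*Proof of Lemma 4.* **Step 1: a scale of close contact.** For some $L_0$, the ratio $M_{L_0}(t)/t^g$ is unbounded as $t\to0$. So there are arbitrarily small $t$ at which it is at least $2$ and at least half its supremum over $[t,1]$. For such $t$, choose $f\in C^s(L_0)$ attaining at least half of $M_{L_0}(t)$. Then $F(y)=\lambda\{|c-f|\le y\}$ satisfies

$$F(t)\ge t^g,\qquad F(y)\le4(y/t)^gF(t)\quad(t\le y\le1).\tag{5}$$

Limits below are taken along these $t$. Put

$$k=\lceil\log(1/t)\rceil,\qquad\varepsilon=t\,k^{5/(1-g)},\qquad h=\varepsilon^{1/s},\qquad n=\lfloor h^{-2s-p}\rfloor.$$

Then $n\varepsilon^2h^p\le1$, $\varepsilon\asymp n^{-\kappa}$ and $k\asymp\log n$.

Fix a finite partition of $I$ into cubes $B$ so small that

$$\int_{I\cap3B}c<K<\int_{I\setminus3B}c,\tag{6}$$

where $3B$ is the concentric dilate. Choose the cube $B$ containing the largest share of $\{|c-f|\le t\}$.

Tile $\mathbb R^p$ by cubes of side $h$. In each tile meeting $B$, place a rescaled copy $\psi_j$ of a fixed smooth bump. It takes values in $[0,1]$, is supported inside the tile, and equals $1$ on the concentric cube of side $h/2$. Let $\psi=\sum_j\psi_j$. These half-size cubes cover $B$ as the tiling runs through its $2^p$ shifts by $\{0,h/2\}^p$. For one of the shifts, therefore,

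$$\lambda\{\psi=1,\ |c-f|\le t\}\ge aF(t),\tag{7}$$

with $a>0$ independent of $t$.

**Step 2: two priors.** For $y\in[-1,1]$, let $\varphi(y)=\int_I(f-c+\varepsilon y\psi)_+$. With $y_0=2t/\varepsilon$, (7) gives

$$\varphi(y_0)+\varphi(-y_0)-2\varphi(0)=\int_I(2t\psi-|f-c|)_+\ge a\,tF(t).$$

On the other hand, $\varphi$ is within $\varepsilon F(\varepsilon)$ of the affine function $\ell(y)=\int_{\{f>c\}}(f-c+\varepsilon y\psi)$. Let $q$ be the best approximation of degree at most $k$ to $\varphi-\ell$, with error $\mathcal E$. Then $\|q\|_\infty\le2\varepsilon F(\varepsilon)$. Markov's inequality and (5) give

$$a\,tF(t)\le4\mathcal E+2y_0^2k^4\varepsilon F(\varepsilon)\le4\mathcal E+\frac{32}{k}\,tF(t).$$

For small $t$, it follows that

$$\mathcal E\ge a\,t^{1+g}/8\ge n^{-\kappa(1+g)}(\log n)^{-C}.\tag{8}$$

Take $\nu_0,\nu_1$ from moment duality. Under prior $i$, the coordinates of $u=(u_j)$ are independent with law $\nu_i$.

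**Step 3: placing the cutoff.** Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $2B$ and to $0$ outside $3B$. For $x\in[\underline c/2,2\bar c]$, define

$$f_{x,u}=\chi f+(1-\chi)x+\varepsilon\sum_ju_j\psi_j,\qquad H_u(\tau)=\tau K+\int_I(f_{x,u}-\tau c)_+.$$

All the $f_{x,u}$ lie in one ball $C^s(L_1)$, with $L_1$ independent of $t$. Let $\bar H_i$ be the mean of $H_u$ under prior $i$. For small $t$ the bumps have disjoint supports inside $2B$, so $\bar H_1(1)-\bar H_0(1)=2\mathcal E$ for every $x$.

Let $G(x)$ be the mean of $\int c\,1\{f_{x,u}>c\}$ under prior 1. It is nondecreasing and left-continuous, and $G(\underline c/2)<K<G(2\bar c)$ by (6). Fix $x=\sup\{x':G(x')\le K\}$. Then

$$E_{\nu_1}\!\int c\,1\{f_{x,u}>c\}\ \le\ K\ \le\ G(x+)\ \le\ E_{\nu_1}\!\int c\,1\{f_{x,u}\ge c\}.$$

This says that $0$ is a subgradient of $\bar H_1$ at $\tau=1$. Consequently

$$\min_{\tau\ge0}\bar H_1=\bar H_0(1)+2\mathcal E\ \ge\ \min_{\tau\ge0}\bar H_0+2\mathcal E.\tag{9}$$

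**Step 4: the laws and their values.** Under $P_u$, let $V$ be uniform, let $Z$ be an independent fair coin, and let $A=Z$. Let $Y$ be Bernoulli with mean $\frac12+Zf_{x,u}(V)/(4L_1)$. The two problems coincide for these laws, and by (1),

$$\Psi(P_u)=\frac12+\frac{\min_{\tau\ge0}H_u(\tau)}{4L_1}.$$

Outside $3B$ we have $b/c\ge\underline c/(8L_1\bar c)$. By (6), all $P_u$ lie in $\mathcal M_s(L)$ for some $L$ independent of $t$.

For fixed $\tau$, $H_u(\tau)$ is a constant plus $O(h^{-p})$ independent terms, each with range at most $2\varepsilon h^p$. The functions $H_u$ and $\bar H_i$ are uniformly Lipschitz and are minimized in $[0,L_1/\underline c]$. Hoeffding's inequality on a grid of mesh $1/n$ shows that, with probability tending to one under prior $i$,

$$|\min H_u-\min\bar H_i|\le n^{-1/2}\log n=o(\mathcal E).\tag{10}$$

The last step uses (8) and $\kappa(1+g)<1/2$.

**Step 5: the mixtures are indistinguishable.** Condition on all $(V_i,Z_i)$. Each mixture is then a product over tiles. A tile with $n_j$ observations has likelihood ratio $\prod_i(1+u_jw_i)$ relative to $u=0$. Under $u=0$ the $w_i$ are independent and centered, with $w_i^2\le C\varepsilon^2$.

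Expand this product in powers of $u_j$. Its coefficients are orthogonal, and the terms of degree at most $k$ cancel between the two priors. The total variation distance within the tile is thus at most

$$\Big(\sum_{l>k}\binom{n_j}{l}(C\varepsilon^2)^l\Big)^{1/2}.$$

Since $E\binom{n_j}{l}\le(nh^p)^l/l!$, Jensen's inequality bounds the distance between the full mixtures by

$$Ch^{-p}\Big(\sum_{l>k}C^l/l!\Big)^{1/2}.$$

This tends to zero because $h^{-p}\le e^{kp/s}$.

Suppose an estimator had error below $\mathcal E/(8L_1)$ with probability above $2/3$ under every $P_u$. By (9) and (10), it would give a test between the mixtures with error probabilities summing to at most $2/3+o(1)$. This is impossible, and (8) completes the proof. ∎

Lemma 4 implies Theorem 2(b).

For Theorem 1, note first that $r_s(c)\le1/2$. Indeed, take $V,Z,A$ as in Step 4, with $Y$ Bernoulli of mean $\theta+Z/4$. The values $\theta=1/2$ and $\theta=1/2+n^{-1/2}$ cannot be tested consistently, and they change $\Psi$ by $n^{-1/2}$.

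If $\kappa(1+\gamma_s(c))<1/2$, then $\gamma_s(c)<\min\{1,p/(2s)\}$ under either hypothesis of the theorem. Letting $g\downarrow\gamma_s(c)$ in Lemma 4 gives $r_s(c)\le\kappa(1+\gamma_s(c))$. With (4), this proves Theorem 1. ∎

### 7.3 Proof of Theorem 3

For $s<\alpha$, take $f=X$ to get $\gamma_s(X)=0$. For each $\beta<\alpha$, a Taylor polynomial of $X$ stays within $t$ of $X$ on a ball of radius of order $t^{1/\beta}$. Hence $\gamma_s(X)\le\min\{1,p/\alpha\}$.

The exponent $\gamma_s$ is nondecreasing in $s$. It therefore suffices to bound $M_L(t)$ almost surely for a fixed rational $s>\alpha$ and a fixed integer $L$.

Let $\beta=\alpha-\delta$, with $\delta$ so small that $[\beta,\alpha)$ contains no integer. **When $\alpha\le1$, omit every condition on gradients below.** Call a closed dyadic cube of side $h$ *critical* for a function $G$ if it contains a point where

$$|G|\le h^\beta\quad\text{and}\quad|\nabla G|\le h^{\beta-1}.$$

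Let $N_h(G)$ count these cubes. Every ancestor of a critical cube is critical. We first bound volumes by these counts, and then bound the counts for $G=X-f$ uniformly in $f$.

**Lemma 5** *If $G\in C^\beta(R)$ and $h$ is dyadic, then*

$$\lambda\{|G|\le h^\beta\}\le Ch^\beta\Big(1+\sum_{r\text{ dyadic},\ h\le r\le1}N_r(G)\,r^{p-\beta}\Big),$$

*where $C$ depends only on $R,\beta,p$.*

*Proof.* If $\beta<1$, the set is covered by the critical cubes of side $h$. So let $\beta>1$. We claim that every cube $Q\subset I$ of side $r$ satisfies

$$\lambda\{v\in Q:|G|\le t,\ |\nabla G|>(r/2)^{\beta-1}\}\le Ct\,r^{p-\beta}.\tag{11}$$

Put $\eta=(r/2)^{\beta-1}/\sqrt p$. Split $Q$ into a bounded number of subcubes, on each of which a Taylor polynomial $T$ of $G$ has $|\nabla(G-T)|\le\eta/3$.

Within a subcube, consider a line parallel to axis $i$. On it, $\{|\partial_iT|>2\eta/3\}$ is a union of boundedly many intervals and contains $\{|\partial_iG|>\eta\}$. On each interval $G$ is monotone, with slope at least $\eta/3$ in absolute value. So $|G|\le t$ on a length at most $6t/\eta$ of that interval. Integrating over lines and summing over $i$ proves (11).

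A point with $|G|\le h^\beta$ falls into one of three cases.

- If $|\nabla G|\le h^{\beta-1}$, it lies in a critical cube of side $h$.
- If $(r/2)^{\beta-1}<|\nabla G|\le r^{\beta-1}$ for a dyadic $r\in[2h,1]$, it lies in a critical cube of side $r$. Apply (11) to those cubes.
- If $|\nabla G|>1$, apply (11) to $I$.

Summing the three bounds proves the lemma. ∎

We next use the following theorem of Yomdin (1983), as stated in Ferone et al. (2017, Theorem 2.3, case $m=1$). *If $T$ is a polynomial and $Q$ is a cube of side $h$, then $\{T(v):v\in Q,\ |\nabla T(v)|\le\eta\}$ is covered by $C$ intervals of length $\eta h$. Here $C$ depends only on the degree and the dimension.*

Let $\pi$ be a polynomial of degree less than $s$ with coefficients bounded by a constant $L'$. For a dyadic cube $Q$ of side $h$, let $E(Q,\pi)$ be the event that both of the following hold:

(i) at some point of $Q$, $|X-\pi|\le2h^\beta$ and $|\nabla(X-\pi)|\le2h^{\beta-1}$;

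(ii) for some polynomial $T$ of degree less than $\beta$, $|X-T|\le h^\beta$ and $|\nabla(X-T)|\le h^{\beta-1}$ throughout $Q$.

This event depends only on the restriction of $X$ to $Q$. Put $w=(p-\alpha)_+$.

**Lemma 6** *Let $B$ be a dyadic cube of side $h'\ge h$. Let $N(B,\pi)$ count the dyadic $Q\subset B$ of side $h$ for which $E(Q,\pi)$ occurs. For every integer $q\ge1$,*

$$E\,N(B,\pi)^q\le C_q\big(h^{-2\delta}(h'/h)^w\big)^q,$$

*with $C_q$ independent of $h$, $B$ and $\pi$.*

*Proof.* Fix cubes $Q_1,\dots,Q_q$. Let $r$ be the sup-norm distance from the center of $Q_q$ to $Q_1\cup\dots\cup Q_{q-1}$, with $r=h'$ if $q=1$. We show that

$$\Pr\Big(\bigcap_{i\le q}E(Q_i,\pi)\Big)\le Ch^\beta\max\{r,h\}^{-\alpha-\delta}\,\Pr\Big(\bigcap_{i<q}E(Q_i,\pi)\Big).\tag{12}$$

If $r$ is at most a fixed multiple of $h$, the first factor on the right exceeds one for large $C$. Otherwise, apply (R2) at the center of $Q_q$ with radius $r$. Then $X=X'+\xi$ on $Q_q$, and $X=X'$ on the earlier cubes. So $X'$ determines the earlier events. It also determines whether (ii) holds on $Q_q$, since (ii) is unaffected by adding a constant.

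Condition on $X'$, and suppose it satisfies (ii) on $Q_q$ with a polynomial $T$. Then (i) requires a point of $Q_q$ at which

$$|T-\pi+\xi|\le3h^\beta,\qquad|\nabla(T-\pi)|\le3h^{\beta-1}.$$

For $\alpha>1$, Yomdin's theorem confines $\xi$ to a set of measure at most $Ch^\beta$. For $\alpha\le1$ the same holds, because $T$ is constant and $\pi$ oscillates by at most $Ch$ on $Q_q$. The density bound in (R2) now gives (12).

Sum the first factor in (12) over all choices of $Q_q\subset B$. For $q\ge2$, grouping cubes by distance bounds the sum by

$$C_qh^{-2\delta}\sum_{l=1}^{h'/h}l^{p-1-\alpha-\delta}\le C_qh^{-2\delta}(h'/h)^w.$$

For $q=1$ the sum is $Ch^{-2\delta}(h'/h)^{p-\alpha-\delta}$, which obeys the same bound. Induction on $q$ finishes the proof. ∎

**Uniformity in $f$.** For each $j$, let $j'=\lceil j\alpha/s\rceil$, $h=2^{-j}$ and $h'=2^{-j'}$. Consider all dyadic $B$ of side $h'$, and all $\pi$ with coefficients in $h^\alpha\mathbb Z\cap[-L',L']$. The number of such pairs is polynomial in $1/h$. Apply Lemma 6 with $q$ large, the moment bound on tail probabilities, and the Borel–Cantelli lemma. Almost surely, for all large $j$ and all these pairs,

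$$N(B,\pi)\le h^{-3\delta}(h'/h)^w.\tag{13}$$

Since $X\in C^{\alpha-\delta/2}$, condition (ii) also holds on every cube of side $h$ once $j$ is large.

Now take any $f\in C^s(L)$ and any $B$. Round the coefficients of the Taylor polynomial of $f$ at a point of $B$ to multiples of $h^\alpha$. If $L'$ is large enough in terms of $L$, the result $\pi$ is one of the polynomials above. Since $h'^s\le h^\alpha$ and $h'\ge h$,

$$|f-\pi|\le Ch^\alpha,\qquad|\nabla(f-\pi)|\le Ch^{\alpha-1}\quad\text{on }B.$$

For large $j$, independently of $f$, every cube $Q\subset B$ of side $h$ that is critical for $X-f$ therefore satisfies $E(Q,\pi)$. Such cubes occur only when $B$ is itself critical. Writing $N_j^*=\sup_{f\in C^s(L)}N_{2^{-j}}(X-f)$, we get from (13)

$$N_j^*\le2^{3\delta j+w(j-j')}N_{j'}^*.$$

For large $j$ we have $j'\le\vartheta j$, where $\vartheta=(1+\alpha/s)/2<1$. Iterating gives

$$N_j^*\le C\,2^{(w+\eta)j},\qquad\eta=\frac{3\delta}{1-\vartheta},$$

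with a finite random constant $C$.

Insert this in Lemma 5. Since $p-w=\min\{p,\alpha\}$, the power of $r$ in the sum is $\min\{p,\alpha\}-\beta-\eta<0$. The term $r=h$ dominates, so

$$M_L(h^\beta)\le Ch^{\min\{p,\alpha\}-\eta}$$

for all dyadic $h$. Letting $\delta\to0$ along a sequence gives $\gamma_s(X)\ge\min\{1,p/\alpha\}$. ∎

### 7.4 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* For the Matérn field, (R1) is the standard path regularity. Its Cameron–Martin space is the Sobolev space of order $\alpha+p/2$. A fixed smooth bump rescaled to radius $r\le1$ gives a function $\zeta$ of norm $\|\zeta\|\le Cr^{-\alpha}$ in that space. Projecting on this direction gives $X=X'+\xi\zeta$, with $\xi\sim N(0,\|\zeta\|^{-2})$ independent of $X'$. This is (R2).

For the second assertion, fix a smooth $\zeta_0$ equal to $1$ on $[-1,1]^p$ and to $0$ outside $(-2,2)^p$. With independent $\xi_{jl}$ uniform on $[-1,1]$, put

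$$X(v)=\sum_{j\ge1}j^{-2}2^{-j\alpha}\sum_{l\in\{0,\dots,2^j\}^p}\xi_{jl}\,\zeta_0(2^jv-l).$$

Level $j$ has $C^\alpha$ norm $O(j^{-2})$, so the law of $X$ has compact support in $C^\alpha$.

For each $c_0\in C^\alpha$, the function $c_0+X$ satisfies (R1). To obtain (R2), isolate the term with $r/6<2^{-j}\le r/3$ and $l$ nearest to $2^jx$. Theorem 3 thus applies to $c_0+X$.

Finally, the property in question is Borel. It can be checked at rational $s$, and $\gamma_s$ is unchanged if $M_L(t)$ is replaced by its right limit in $t$, which is upper semicontinuous in $c$. ∎

*Proof of Lemma 3.* For $g=0$, take a constant. For $g>0$, let $s'=g\min\{s,1\}$. By Theorem 3, a Matérn path $X$ of smoothness $\alpha<s'$ almost surely has $\gamma_{s'}(X)=1$. Fix such a path.

Choose a level $y$ with $\liminf_{t\to0}t^{-1}\lambda\{|X-y|\le t\}>0$. By differentiation of measures, almost every $y$ under the image of $\lambda$ by $X$ has this property. Put

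$$c=1+|X-y|^{1/g}.$$

Taking $f=1$ shows $\gamma_s(c)\le g$. Conversely, $|c-f|\le t$ implies that $X$ is within $t^g$ of one of the two functions $y\pm(f-1)_+^g$. As $f$ ranges over $C^s(L)$, these stay in a fixed ball of $C^{s'}$. Hence $\gamma_s(c)\ge g\,\gamma_{s'}(X)=g$. ∎

## 8 Discussion

In the model studied here, when $s\ge p/2$, the minimax exponent can be read from the cost function before the data are seen. The intent-to-treat and treatment problems generally have different costs, so they can have different exponents in the same study. A flat drug price gives $s/(2s+p)$ for $\Psi_A$, while an outreach cost that varies roughly with location can give root-$n$ inference for $\Psi_Z$.

The binding budget is essential, because $c$ drops out of (1) when $\tau_0=0$. The results are also asymptotic. By (1), the value is Lipschitz in $c$, so a tiny rough perturbation of a smooth cost changes little at a fixed sample size, although it can change the exponent.

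Theorem 1 identifies exponents and not logarithmic factors, and its lower bound is proved along a subsequence of sample sizes. We have not settled root-$n$ estimability on the boundary $\gamma_s(c)=p/(2s)$. When $\gamma_s(c)=1$ and $s<p/2$, we know only that $2s/(2s+p)\le r_s(c)\le1/2$. Costs estimated from the data, and rules restricted to a subset of the covariates, are not covered.

## References

Audibert, J.-Y., & Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*, *35*, 608–633.

Bass, R., & Burdzy, K. (2001). The supremum of Brownian local times on Hölder curves. *Annales de l'Institut Henri Poincaré (B)*, *37*, 627–642.

Bass, R., & Burdzy, K. (2023). The supremum of Brownian local times on Hölder curves, II. arXiv:2307.13001.

Cai, T., & Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, *39*, 1012–1041.

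Feng, K., Hong, H., & Nekipelov, D. (2024). Statistical inference of optimal allocations I: Regularities and their implications. arXiv:2403.18248.

Ferone, A., Korobkov, M., & Roviello, A. (2017). On some universal Morse–Sard type theorem. arXiv:1706.05266.

Galeati, L., & Gubinelli, M. (2020). Prevalence of ρ-irregularity and related properties. arXiv:2004.00872.

Hirano, K., & Porter, J. (2012). Impossibility results for nondifferentiable functionals. *Econometrica*, *80*, 1769–1790.

Hunt, B., Sauer, T., & Yorke, J. (1992). Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society*, *27*, 217–238.

Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, *113*, 221–253.

Luedtke, A., & van der Laan, M. (2016a). Optimal individualized treatments in resource-limited settings. *International Journal of Biostatistics*, *12*, 283–303.

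Luedtke, A., & van der Laan, M. (2016b). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, *44*, 713–742.

Pitt, L. (1978). Local times for Gaussian vector fields. *Indiana University Mathematics Journal*, *27*, 309–330.

Qiu, H., Carone, M., Sadikova, E., Petukhova, M., Kessler, R., & Luedtke, A. (2021). Optimal individualized decision rules using instrumental variable methods. *Journal of the American Statistical Association*, *116*, 174–191.

Qiu, H., Carone, M., & Luedtke, A. (2022). Individualized treatment rules under stochastic treatment cost constraints. arXiv:2201.06669.

Shi, C., Lu, W., & Song, R. (2020). Breaking the curse of nonregularity with subagging: Inference of the mean outcome under optimal treatment regimes. *Journal of Machine Learning Research*, *21*.

Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, *10*, 1040–1053.

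Toth, B., & van der Laan, M. (2018). Targeted learning of optimal individualized treatment rules under cost constraints. In K. E. Peace et al. (Eds.), *Biopharmaceutical Applied Statistics Symposium* (Chap. 1). Springer.

Whitehouse, J., Chen, Q., Austern, M., & Syrgkanis, V. (2025). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, *264*, 495–515.
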